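# A Sharp Rate for In-context Learning as Bayesian Inference with Examples of Varying Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2022) explain in-context learning as Bayesian inference over a mixture of hidden Markov models (HMMs). Their guarantees improve with the example length, which is the same for all training examples. We determine how far such guarantees can be improved when concepts need not be distinguishable and lengths may vary. Suppose the lengths are i.i.d. and log-concave, with mean $k$ and variance $\sigma^2$. Suppose the prompt concept lies in the support of the prior and satisfies a regularity condition with a fixed constant, under which delimiters also occur inside examples. We show that the worst-case asymptotic excess risk, averaged over the number of examples, is

$$\Theta\left(\frac1{1+\sigma^2}+\frac1k\right).$$

The upper bound holds for any number of hidden states and arbitrary competing concepts. The lower bound uses two concepts and three tokens. Thus examples of one fixed length can leave a constant error however long they are, while varying the length by $\sqrt k$ tokens gives the optimal rate $1/k$. The variance term comes from a directed polymer formed by the example boundaries. For an i.i.d. prompt concept with fixed delimiter probability $\delta$, and $1\ll\sigma^2\ll k$, we show that the prompt's KL divergence from that concept is asymptotically $(1-\delta)^2/(12\delta^2\sigma^2)$ per example.

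## 1 Introduction

A language model prompted with "Kenya: Nairobi; Peru: Lima; Japan:" will usually continue with "Tokyo". Xie et al. (2022) proposed that it does so by inferring a latent concept shared by the examples. In their model, each concept is an HMM and the pretraining distribution is a mixture of concepts. A prompt is made by joining independent examples from one concept with delimiters.

The difficulty lies at the joins. A prompt is not a sample from the concept that produced its examples, so a wrong concept may explain it better. Xie et al. charge a constant error to each join and prove three results for training examples of a fixed length $k$:

- Prediction is asymptotically optimal if every other concept is distinguishable by more than this error.
- Without distinguishability, the excess risk decreases with $k$ if the family is smooth and well conditioned.
- Without smoothness, it decreases with $k$ if the test example is cut at a random position.

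They leave open both examples of variable length and the removal of the train/test length mismatch in the third result.

In this paper, training and test examples draw their lengths from the same distribution. For log-concave lengths, and a prompt concept with a fixed regularity constant, we find the worst-case long-run average excess risk up to constant factors (Theorems 1 and 2):

| Example length | Worst-case excess risk |
|---|---|
| Exactly $k$ | $\Theta(1)$ |
| Uniform on $\{k-j,\dots,k+j\}$, with $1\le j\le\sqrt k$ | $\Theta(1/j^2)$ |
| Shifted Poisson or geometric, with mean $k$ | $\Theta(1/k)$ |

Length alone therefore gives no guarantee. A wrong concept with a clock can learn where the joins fall, gain likelihood there, and afford a wrong prediction just before each one. Random lengths make the joins hard to locate. This limits both how much the concept gains and how precisely it can aim at the labels.

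The main challenge is that the locations of the joins are inferred from the whole prompt, so an analysis of one example at a time misses the rate. We treat the sequence of joins as a random path hidden in noise. Its likelihood ratio is the partition function of a directed polymer. For i.i.d. prompt concepts and $1\ll\sigma^2\ll k$, this also gives the leading constant of the mismatch (Theorem 3).

## 2 In-context learning setting

**Pretraining distribution.** Fix a finite vocabulary, a finite set of hidden states, and an emission matrix. States in a subset $\mathcal D$ always emit the delimiter $\mathtt d$, and other states never do. A concept $\theta$ consists of a start distribution and a transition matrix, and defines a law $p_\theta$ on token sequences. Given a prior $\pi$, the pretraining distribution is $p=\int p_\theta\,d\pi(\theta)$. The prompt concept $\theta^*$ has start distribution $\nu$ and transition matrix $A$. We write $P=p_{\theta^*}$.

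**Prompt distribution.** Let $K_1,K_2,\dots$ be i.i.d. lengths in $\{2,3,\dots\}$ with mean $k$ and variance $\sigma^2$. Example $i$ is generated independently by drawing a state from a prompt start distribution $\nu_{\rm pr}$ and running $\theta^*$ for $K_i$ tokens. Its last token is its label. Following every example by $\mathtt d$ gives an infinite stream $o_1,o_2,\dots$ with law $Q$. The case $\sigma=0$ is the setting of Xie et al. Define

$$\mu=k+1,\qquad S_i=\sum_{j\le i}(K_j+1),\qquad \tau=\{S_1,S_2,\dots\},\qquad r=\frac1{1+\sigma^2}+\frac1k .$$

We call the points of $\tau$ *boundaries*. Labels occupy the positions $S_i-1$.

**Mismatch per example.** Let a subscript $T$ denote the law of the first $T$ tokens, and set

$$D(T)=KL(Q_T\|P_T),\qquad G=\limsup_{T\to\infty}\frac{\mu D(T)}T .$$

Every concept satisfies

$$\mathbb E_Q\log\frac{p_\theta(o_{1:T})}{P(o_{1:T})}=D(T)-KL(Q_T\|p_{\theta,T}).$$

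So $G$ bounds the expected log-likelihood advantage per example that any concept can have over $\theta^*$. When the lengths are bounded, $Q$ is itself a finite HMM and attains the bound. Thus $G$ is the exact counterpart of the error term $\epsilon_{\rm start}+\epsilon_{\rm delim}$ of Xie et al.

**In-context predictor and task.** With $n$ training examples, the prompt is $o_{<t}$ for $t=S_{n+1}-1$, and the target is $o_t$. The predictor outputs $\arg\max_y p(y\mid o_{<t})$. Its excess risk $\mathcal E_n$ is its expected 0-1 loss minus that of the best function of the test input. We study

$$\overline{\mathcal E}=\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\mathcal E_n ,$$

which equals $\lim_n\mathcal E_n$ whenever that limit exists.

### 2.1 Assumptions

The first assumption concerns only the prompt concept.

**Assumption 1 (Regularity).** There is $\kappa\ge2$ such that, for all states $h,h',g$,

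$$A(h',g)\le\kappa A(h,g),\qquad \nu_{\rm pr}(g)\le\kappa\min\{A(h,g),\nu(g)\},\qquad A(h,\mathcal D)\ge1/\kappa .$$

This follows from Assumption 5 of Xie et al., which bounds the entries of $A$ and $\nu$ from below. The ratio form lets $\kappa$ stay fixed as the number of states grows. As in their model, delimiters can occur inside examples, so seeing one does not reveal a boundary.

**Assumption 2 (Well-specification).** The concept $\theta^*$ is in the topological support of $\pi$.

Let $\Gamma_T=\max\log(P(o_{1:T})/p(o_{1:T}))$, with the maximum over sequences of positive $P$-probability. If $\theta^*$ is an atom, then $\Gamma_T\le\log(1/\pi(\theta^*))$. In general $\Gamma_T=o(T)$. Indeed, the concepts whose entries are all at least $1-\epsilon$ times those of $\theta^*$ form a neighborhood of $\theta^*$, and they satisfy $p_\theta(o_{1:T})\ge(1-\epsilon)^TP(o_{1:T})$.

**Assumption 3 (Log-concave lengths).** The mass function $q$ of $K_1$ is supported on an interval of integers and satisfies $q(j)^2\ge q(j-1)q(j+1)$.

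This covers constant, uniform, binomial, Poisson and geometric lengths, shifted to be at least 2. Below, $c$ and $C$ are positive absolute constants, and $C_\kappa$ depends only on $\kappa$.

## 3 Theoretical analysis

### 3.1 High-level approach

Let $\phi_t$ be the total variation distance between $p(\cdot\mid o_{<t})$ and $P(\cdot\mid o_{<t})$. Let $q_t$ be the conditional probability, given $o_{<t}$, that position $t$ holds a label. Since $\phi_t$ depends only on $o_{<t}$,

$$\mathbb E\sum_{t\le T}\mathbf 1[t\text{ holds a label}]\,\phi_t=\sum_{t\le T}\mathbb E\,q_t\phi_t\le\frac12\sum_{t\le T}\mathbb E\,q_t^2+\frac12\sum_{t\le T}\mathbb E\,\phi_t^2. \tag{1}$$

The sum of $\phi_t^2$ measures how much error the mixture can afford. The sum of $q_t^2$ measures how well that error can be aimed at labels. One second-moment calculation bounds both by $O(r)$ per example.

### 3.2 Heuristic derivation

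This subsection only motivates the rate. The proofs are in the appendices.

Consider two independent copies of the boundary sequence. Their $i$-th boundaries coincide with probability about $1/(\sigma\sqrt i)$. Coincidences between different indices add at most about $1/k$ per example. Over $N$ examples, the expected number of coincidences is therefore about

$$\frac{\sqrt N}\sigma+\frac Nk .$$

While this number is small, the prompt is hard to tell from an ordinary document. It reaches a constant at $N\approx\min\{\sigma^2,k\}$. This suggests that the joins supply one unit of evidence every $1/r$ examples. Using $N=1$ would instead suggest $1/\sigma$ per example, which overstates the evidence because it treats the previous boundary as known.

### 3.3 Formal results

#### 3.3.1 The optimal excess risk

**Theorem 1.** *Under Assumptions 1–3, for every $N\ge1$ and $T=\lceil2N\mu\rceil$,*

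$$\frac1N\sum_{n=0}^{N-1}\mathcal E_n\le C_\kappa\left(\frac1{1+\sigma^2}+\frac1k+\frac1N\right)+\frac{\Gamma_T}N .$$

*In particular, $\overline{\mathcal E}\le C_\kappa r$. Moreover, $G\le C_\kappa r$.*

The competing concepts need not be distinguishable, smooth or mixing. The constant $C_\kappa$ does not depend on the vocabulary or on the number of states.

**Theorem 2.** *For every length distribution with finite variance, there is a model with three tokens, two equally likely concepts and $O(k(1+\sigma^2))$ hidden states such that*

$$\liminf_{n\to\infty}\mathcal E_n\ge c\left(\frac1{1+\sigma^2}+\frac1k\right).$$

*The model satisfies Assumptions 1 and 2 with $\kappa=5$, as well as Assumptions 1–5 of Xie et al. All its transition probabilities are positive, and $\nu_{\rm pr}$ equals every row of $A$.*

Hence, for each fixed $\kappa\ge5$ and every log-concave length distribution, the supremum of $\overline{\mathcal E}$ over models satisfying Assumptions 1 and 2 is $\Theta(r)$.

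At $\sigma=0$, the excess risk in Theorem 2 is bounded below by a constant, although $\epsilon_{\rm start}+\epsilon_{\rm delim}=O(\log k)$ in this model. So Theorem 3 of Xie et al. cannot be extended to test examples of length $k$. Their bound is also nearly optimal for the task it does cover.

**Proposition 1.** *For every training length distribution with finite variance, there is a model with the structural properties listed in Theorem 2 in which $\liminf_n\mathcal E_n\ge c\sqrt{r/k}$, whatever the distribution of the test length.*

At $\sigma=0$, this lower bound has order $1/\sqrt k$. The calibration function in their Theorem 3 is quadratic near zero, so their upper bound for this model is $O(\sqrt{\log k/k})$. In particular, it cannot be improved to a $1/k$ rate.

#### 3.3.2 The exact mismatch

**Theorem 3.** *Suppose that $\nu$, $\nu_{\rm pr}$ and all rows of $A$ coincide, so that $\theta^*$ emits i.i.d. tokens. Fix the delimiter probability $\delta\in(0,1)$. Along any sequence of log-concave length distributions with $\sigma\to\infty$ and $\sigma^2/k\to0$,*

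$$\sigma^2G\longrightarrow\frac1{12}\left(\frac{1-\delta}\delta\right)^2 .$$

The number $1/12$ is the derivative at $z=1$ of $(z^3-z)/24$, the growth rate of the $z$-th moment of the stochastic heat equation.

## 4 Construction

We now describe the model of Theorem 2. Its wrong concept carries a clock that follows the drifting boundaries, using one bit of correction per block of examples. The tracking rule is delta modulation, from signal coding.

**Parameters.** Let

$$\alpha=1920,\qquad v=\lceil1+\sigma^2\rceil,\qquad L=\alpha^2v,\qquad s=\alpha v,\qquad W=20s.$$

Set $\epsilon=1/(4\mu)$ if $\mu\le2W$, and $\epsilon=1/(24W)$ otherwise. In both cases $cr\le\epsilon\le1/12$. Let $\Delta=\epsilon/200$.

**Clock.** The clock is a finite Markov chain whose states are marked *on*, *lead* or *off*. If $\mu\le2W$, it has one state, which is on.

Otherwise it runs in blocks. A fair coin gives each block length $\lfloor L\mu\rfloor+s$ or $\lfloor L\mu\rfloor-s$. The state records the coin and the position $m\ge1$ in the block. A state is on if $|m-l\mu|\le W$ for some $l\in\{0,\dots,L\}$, so the first and last positions are on. A state is lead if it is not on but its successor is. All other states are off. A block has at most $(L+1)(2W+1)+L\le3LW$ positions that are not off.

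Finally, the clock starts in a uniform state. At each step, with probability $\eta=1/(4L\mu)$, it jumps to a uniform state instead of advancing.

**Concepts.** The wrong concept $\theta_1$ runs the clock and emits tokens as follows.

| Clock state | $\mathtt a$ | $\mathtt b$ | $\mathtt d$ |
|---|---|---|---|
| off | $2/5+\Delta$ | $2/5-\Delta$ | $1/5$ |
| on | $2/5+\Delta-\epsilon$ | $2/5-\Delta$ | $1/5+\epsilon$ |
| lead | $2/5+\Delta-\epsilon$ | $2/5-\Delta+\epsilon$ | $1/5$ |

The prompt concept emits i.i.d. tokens from the first row, so the optimal prediction is always $\mathtt a$.

**Checking the assumptions.** A hidden state is a pair (clock state, token), and it emits its token. Let $\nu$, $\nu_{\rm pr}$ and every row of $A$ be the product of the uniform law on clock states with the first row of the table. Then Assumption 1 holds with $\kappa=5$.

The delimiter states are those whose token is $\mathtt d$, and the prior is uniform on $\{\theta^*,\theta_1\}$. All start and transition probabilities are positive, and the prompt start distribution has zero shift. This gives the five assumptions of Xie et al.

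## 5 Discussion and related work

**Guarantees for implicit Bayesian inference.** The closest work is Xie et al. (2022), whose model and open questions we take up. Wies et al. (2023) obtain finite-sample guarantees from a KL separation between concepts and approximate independence across delimiters. Hahn and Goyal (2023) bound average error through description length, for grammars that can generate repeated structure. Jeon et al. (2024) and Wakayama and Suzuki (2025) analyze Bayesian prediction when pretraining sequences already have the format of prompts. Lin and Lee (2024) study retrieval of a wrong task in Gaussian regression. To our knowledge, no earlier result identifies the role of the length variance or gives matching bounds for variable lengths.

**Misspecified inference.** Douc and Moulines (2012) show that, under suitable conditions, maximum likelihood in a misspecified HMM converges to the minimizers of the relative entropy rate. Our question is how badly such a minimizer can predict labels. Comparing a Bayes mixture to one component through $\Gamma_T$ is standard in universal prediction.

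**Hidden paths and polymers.** Bounding a likelihood ratio through intersections of two independent paths is a standard method; see Arias-Castro et al. (2008). Kim and Lamacraft (2024) relate the tracking of a random walk in noise to a planted directed polymer. Their scaling arguments predict a time scale that corresponds to our $\sigma^2$ examples. McCulloch and Nahum (2026) study higher dimensions.

For the unplanted polymer at weak disorder, Lacoin (2010) found the exponent of the free energy and Nakashima (2019) found the constant. Theorem 3 is a planted analogue. It uses the scaling-limit method of Alberts et al. (2014a) and Caravenna et al. (2017). It also uses the moment asymptotics of Ghosal and Lin (2023), which build on Das and Tsai (2021).

**Scope.** Theorem 1 bounds an average over $n$, and we do not bound each $\mathcal E_n$ separately. Its constant deteriorates as delimiters become rare inside examples, and it does not cover a separator that never occurs there. The lower bound lets the number of hidden states grow with $k$. We have not optimized the constants in Theorems 1 and 2. All results concern the exact Bayesian predictor.

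## 6 Conclusion

In the mixture-of-HMMs model, a wrong concept can win the posterior by predicting where examples end. For regular prompt concepts and log-concave lengths, the worst resulting long-run error has order $1/(1+\sigma^2)+1/k$. A guarantee against arbitrary competing concepts therefore requires examples that are both long and varied in length.

## A Lemmas for Theorem 1

We use two known facts about log-concave integer variables. Independent sums are log-concave (Hoggar, 1974). Also, $\max_t\Pr(X=t)\le2/\sqrt{1+4\operatorname{Var}X}$ (Bobkov et al., 2022).

**Lemma 1.** *If $X$ is log-concave with mean $m$, and $w^2=1+\operatorname{Var}X$, then $\Pr(X=t)\le(C/w)e^{-c|t-m|/w}$. Under Assumption 3, $\sigma\le8k$.*

*Proof.* Every mass is at most $2/w$. By Chebyshev's inequality, some $t_0$ within $2w$ of $m$ has mass at least $1/(7w)$. One of the next $\lceil14w\rceil\le15w$ integers has mass at most $1/(14w)$. Beyond that integer, log-concavity bounds the mass at $t$ by $(2/w)2^{-(t-t_0)/(15w)}$. The left tail is symmetric.

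For $X=K_1$, half the mass lies on at most $2k$ points. So $1/(4k)\le2/w$. ∎

Define $u(t)=\Pr(t\in\tau)$ and $U(\gamma)=\sum_{t\ge1}e^{-\gamma t}u(t)^2$. Let $n(t)$ be the nearest integer to $t/\mu$.

**Lemma 2.** *Under Assumption 3 with $\sigma\ge1$, for all $t\ge1$ and real $N>0$,*

$$0\le u(t)-\Pr(S_{n(t)}=t)\le\frac C\mu,\qquad U\!\left(\frac1{N\mu}\right)\le C\left(\frac{\sqrt N}\sigma+\frac N\mu\right).$$

*Proof.* We have $u(t)=\sum_{i\ge1}\Pr(S_i=t)$, and Lemma 1 gives

$$\Pr(S_i=t)\le\frac C{\sigma\sqrt i}\exp\left(-\frac{c|t-i\mu|}{\sigma\sqrt i}\right). \tag{2}$$

Put $x=t/\mu$ and $w=\sigma\sqrt x$. The indices $i\in[x/2,2x]$ other than $n(t)$ contribute at most $(C/w)\sum_{j\ge1}e^{-cj\mu/w}\le C/\mu$.

For $i\notin[x/2,2x]$, we have $|t-i\mu|\ge i\mu/2$. Since $e^{-z}\le6/z^3$, these indices contribute at most $\sum_iC\sigma^2/(i^2\mu^3)\le C/\mu$. This proves the first claim.

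For the second claim, note that $t\ge n(t)\mu/2$ and $\sum_t\Pr(S_n=t)^2\le C/(\sigma\sqrt n)$. Hence

$$U\!\left(\frac1{N\mu}\right)\le\frac C{\mu^2}\sum_{t\ge1}e^{-t/(N\mu)}+C\sum_{n\ge1}\frac{e^{-n/(2N)}}{\sigma\sqrt n}\le C\left(\frac N\mu+\frac{\sqrt N}\sigma\right).\qquad∎$$

To control both sums in (1), we attach an auxiliary bit to each position and define two laws on sequences of triples (state, token, bit). Under $\tilde P$, states and tokens follow $\theta^*$, and the bits are independent and fair. Under $\tilde Q$, we draw $\tau$ and modify this process at three kinds of positions:

- At $S_i-1$, for $i\ge1$, the bit is set to 1.
- At $S_i$, for $i\ge1$, the transition is conditioned to enter $\mathcal D$.
- At $S_i+1$, for $i\ge0$, the state is drawn from $\nu_{\rm pr}$.

These positions are distinct because $K_i\ge2$. The set $\tau$ is not recorded. The tokens have law $Q$, so $D(T)\le\tilde D(T):=KL(\tilde Q_T\|\tilde P_T)$.

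**Lemma 3.** *Under Assumption 1, if $\gamma>0$ and $U(\gamma)\le1/(2\kappa^9)$, then $\tilde D(T)\le\gamma(T+2)+\log(2\kappa)$.*

*Proof.* Given $\tau$, the likelihood ratio $Z_\tau$ against $\tilde P_T$ is a product of one factor per position. Each factor has conditional mean one under $\tilde P$ and is at most $\kappa$. It equals one at unmodified positions.

Let $\tau'$ be an independent copy of $\tau$, and let $I$ count the positions up to $T$ modified by both. Successive conditioning gives $\mathbb E_{\tilde P}Z_\tau Z_{\tau'}\le\kappa^I$. By Jensen's inequality,

$$\tilde D(T)\le\log\mathbb E_{\tilde P}(\mathbb E_\tau Z_\tau)^2\le\log\mathbb E\kappa^I .$$

Let $J_j=\#\{t\le T+1:t\in\tau,\ t-j\in\tau'\}$. Then

$$I\le1+\sum_{a,a'\in\{-1,0,1\}}J_{a'-a}.$$

Hölder's inequality gives $\mathbb E\kappa^I\le\kappa\max_{|j|\le2}\mathbb E\kappa^{9J_j}$. With $\lambda=\kappa^9-1$, the binomial expansion and the renewal property give

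$$\mathbb E(1+\lambda)^{J_j}=1+\sum_{l\ge1}\lambda^l\sum_{t_1<\dots<t_l\le T+1}u(t_1)u(t_1-j)\prod_{a=2}^lu(t_a-t_{a-1})^2 .$$

Multiply each summand by $e^{\gamma(T+1-t_l)}\ge1$ and sum freely over the gaps. By Cauchy–Schwarz, $\sum_te^{-\gamma t}u(t)u(t-j)\le e^\gamma U(\gamma)$. The display is therefore at most

$$1+e^{\gamma(T+2)}\sum_{l\ge1}(\lambda U(\gamma))^l\le2e^{\gamma(T+2)}.\qquad∎$$

The last lemma is the standard forgetting bound (Cappé et al., 2005).

**Lemma 4.** *Suppose the rows of an HMM's transition matrix $A$ agree entrywise within a factor $\kappa$. After the same $j$ tokens, the next-token laws obtained from any two start distributions compatible with those tokens differ by at most $(1-\kappa^{-2})^j$ in total variation.*

*Proof.* Given the tokens, the states form a Markov chain with kernels proportional to $A(h,g)\beta_i(g)$. Here $\beta_i(g)$ is the probability of the given tokens from position $i$ onward, starting in state $g$, and $\beta_{j+1}=1$. These $j$ kernels do not depend on the start distribution. Their rows agree within a factor $\kappa^2$, so each contracts total variation by $1-\kappa^{-2}$. ∎

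## B Proof of Theorem 1

If $\sigma<1$, then $r\ge1/2$ and the risk bound is trivial. Also $G\le3\log\kappa$, by convexity of KL, since each modified position costs at most $\log\kappa$. So assume $\sigma\ge1$.

**Mismatch.** We have $1/r\le\min\{2\sigma^2,\mu\}$. Lemma 2 therefore gives $U(C_\kappa r/\mu)\le1/(2\kappa^9)$ for large enough $C_\kappa$. By Lemma 3,

$$D(T)\le\tilde D(T)\le C_\kappa(1+rT/\mu)\quad\text{for all }T. \tag{3}$$

In particular, $G\le C_\kappa r$.

**The two sums.** Compare both $p(\cdot\mid o_{<t})$ and $P(\cdot\mid o_{<t})$ with $Q(\cdot\mid o_{<t})$. The triangle inequality, Pinsker's inequality and the chain rule give

$$\sum_{t\le T}\mathbb E\phi_t^2\le KL(Q_T\|p_T)+D(T)\le2\tilde D(T)+\Gamma_T .$$

Let $\tilde q_t$ be the probability under $\tilde Q$ that $t+1\in\tau$, given all earlier triples. Given those triples, bit $t$ has mean $(1+\tilde q_t)/2$. The chain rule, data processing and Pinsker's inequality give $\tilde D(T)\ge\frac12\sum_{t\le T}\mathbb E\tilde q_t^2$. Since $q_t=\mathbb E[\tilde q_t\mid o_{<t}]$,

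$$\sum_{t\le T}\mathbb Eq_t^2\le2\tilde D(T).$$

**Risk.** The conditional excess loss of an argmax predictor is at most twice the total variation distance between its distribution and the true label distribution. At $t=S_i-1$, the true label distribution and $P(\cdot\mid o_{<t})$ both arise by running $\theta^*$ on the $K_i-1$ test tokens, from different start distributions. By Lemma 4, they differ by at most $\rho^{K_i-1}$, where $\rho=1-\kappa^{-2}$.

Lemma 1 gives $\Pr(K_1=j)\le C/k$ for $j\le k/2$. Hence $\mathbb E\rho^{K_1-1}\le C_\kappa/k$.

Now take $T=\lceil2N\mu\rceil$. Chebyshev's inequality gives $N\Pr(S_N>T)\le\sigma^2/\mu^2\le64$. Using (1),

$$\sum_{n<N}\mathcal E_n\le\frac{C_\kappa N}k+128+2\sum_{t\le T}\mathbb Eq_t\phi_t\le\frac{C_\kappa N}k+128+4\tilde D(T)+\Gamma_T .$$

Equation (3) and $\Gamma_T=o(T)$ finish the proof. ∎

## C Lower bounds

### C.1 Proof of Theorem 2

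Use the model of Section 4, and let $\Lambda_t=\log(p_{\theta_1}(o_{1:t})/P(o_{1:t}))$. Given the lengths, tokens outside $\tau$ are i.i.d. from the off row of the table.

**Step 1: gain at one position.** The ratio of any row of the table to the off row lies in $[3/4,3/2]$. Thus $|\Lambda_t-\Lambda_{t-1}|\le1$. Under the off row, this ratio has mean one and variance at most $8\epsilon^2$.

Fix a clock path that depends only on the lengths. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the expected log ratio along this path is:

- zero at an off position, or at a boundary in a lead state;
- at least $-8\epsilon^2$ at any other position outside $\tau$;
- $\log(1+5\epsilon)\ge4\epsilon$ at a boundary in an on state.

**Step 2: gain per example.** We claim that

$$\limsup_{n\to\infty}\frac1n\mathbb E\Lambda_{S_n}\ge\frac\epsilon2. \tag{4}$$

If $\mu\le2W$, each example contributes at least $4\epsilon-8\epsilon^2k\ge2\epsilon$, which proves the claim.

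Otherwise we choose a clock path without jumps, beginning at the start of a block. Let $B_j$ be the end of its $j$-th block, with $B_0=0$, and let $e_j=S_{jL}-B_j$. Choose the next block long if $e_j\ge0$ and short otherwise. With $\operatorname{sgn}0=1$,

$$e_{j+1}=e_j-s\operatorname{sgn}e_j+\zeta_j,\qquad \zeta_j=S_{(j+1)L}-S_{jL}-\lfloor L\mu\rfloor .$$

The variable $\zeta_j$ is independent of $e_j$, has mean in $[0,1)$, and satisfies $\mathbb E\zeta_j^2\le L\sigma^2+1\le s^2$. Hence

$$\mathbb E[e_{j+1}^2-e_j^2\mid e_j]\le-s|e_j|+4s^2 .$$

Summing gives $\mathbb Ee_J^2\le4s^2J$ and $\frac1J\sum_{j<J}\mathbb E|e_j|\le4s$.

For $1\le l<L$, we have

$$\mathbb E|S_{jL+l}-B_j-l\mu|\le\mathbb E|e_j|+s.$$

By Markov's inequality, this deviation exceeds $W=20s$ with probability at most $1/4$, on average over $j<J$. When it is at most $W$, the boundary lies inside block $j+1$, because $\mu>2W$, and its clock state is on. So the expected number of boundaries in on states during the first $J$ blocks is at least $\frac34(L-1)J\ge LJ/2$.

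Each block has length at most $2L\mu$, and $\frac12(1-\eta)^{2L\mu}\ge e^{-2}$. The clock therefore follows the chosen path with probability at least $e^{-2J-O(1)}$. Keeping only this path in the likelihood, Step 1 gives

$$\mathbb E\Lambda_{B_J}\ge J(2\epsilon L-24\epsilon^2LW-2)-O(1)=\frac{\epsilon LJ}2-O(1),$$

where we used $24W\epsilon=1$ and $\epsilon L=4$. Finally,

$$\mathbb E|\Lambda_{S_{JL}}-\Lambda_{B_J}|\le\mathbb E|e_J|\le2s\sqrt J.$$

This proves (4).

**Step 3: the posterior selects $\theta_1$.** Let $X_i=\Lambda_{S_i}-\Lambda_{S_{i-1}}$. Extend the examples to a two-sided i.i.d. sequence. All transitions of $\theta_1$ are positive, so Lemma 4 applies to it with some constant. Its predictions thus converge uniformly and exponentially fast as more of the past is supplied. They are also bounded away from zero.

It follows that $X_i$ differs by a deterministic exponentially small bound from its version computed with the infinite past. That version is stationary, ergodic and integrable. If its mean is $\lambda$, then $\mathbb EX_i\to\lambda$ and $\Lambda_{S_n}/n\to\lambda$ almost surely. By (4), $\lambda\ge\epsilon/2$. So the posterior weight of $\theta_1$ at the label positions tends to one almost surely.

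**Step 4: $\theta_1$ errs at the labels.** Let $w_t$ and $w'_t$ be the probabilities under $\theta_1$, given $o_{<t}$, that the clock at time $t$ is on and lead, respectively.

Given the lengths and the past, an increment of $\Lambda$ outside $\tau$ has nonpositive mean. An increment at a boundary equals $\log(1+5\epsilon w_t)$. Therefore $\mathbb EX_i\le5\epsilon\,\mathbb Ew_{S_i}$, and

$$\liminf_i\mathbb Ew_{S_i}\ge1/10.$$

One Bayes update multiplies a probability by at most 2. An off state can be followed by an on state only through a jump. Hence

$$w_{t+1}\le\eta+2(w_t+w'_t).$$

Put $V_i=w_{S_i-1}+w'_{S_i-1}\in[0,1]$. Since $\eta<1/100$, we get $\mathbb EV_i\ge1/25$ for large $i$. So $\Pr(V_i\ge1/50)\ge1/50$.

On this event, $\theta_1$ gives $\mathtt b$ more probability than $\mathtt a$ by at least $\epsilon V_i-2\Delta\ge\epsilon/100$. By Step 3, the in-context predictor outputs a token other than $\mathtt a$ with probability at least $1/50-o(1)$. Each such output has excess loss at least $2\Delta$. Thus $\liminf_n\mathcal E_n\ge\epsilon/5000\ge cr$. ∎

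### C.2 Proof of Proposition 1

Keep the clock and the delimiter probabilities of Section 4, and put $\beta=\sqrt{\epsilon/(32k)}$. Let each non-delimiter token be $\mathtt a$ with probability $1/2+\beta$ under $\theta^*$, and with probability $1/2-\beta$ under $\theta_1$, whatever the clock state.

Now $\Lambda$ is the sum of a term for the delimiter pattern and a term for the letters. Steps 1–3 apply to the first term, which grows by at least $\epsilon/2$ per example. By the law of large numbers, the second term decreases at rate

$$\frac45k\cdot2\beta\log\frac{1+2\beta}{1-2\beta}\le8k\beta^2=\frac\epsilon4 .$$

So $\Lambda_{S_n}\to\infty$ almost surely. The test input changes $\Lambda$ by at most a constant times its length, so the posterior weight of $\theta_1$ tends to one in probability. This concept always prefers $\mathtt b$ to $\mathtt a$ by at least $\beta$. Hence $\liminf_n\mathcal E_n\ge8\beta/5\ge c\sqrt{r/k}$. ∎

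## D Proof of Theorem 3

Write $\chi=(1-\delta)/\delta$ and $M=\sigma^2$. Constants in this appendix may depend on $\delta$, and $s$ now denotes rescaled time.

### D.1 The continuum problem

Let $g_s$ be the centered Gaussian density with variance $s$. Let $\mathcal Z(s,x;s',y)$ be the fundamental solution of

$$\partial_s\mathcal Z=\tfrac12\partial_x^2\mathcal Z+\sqrt\chi\,\mathcal Z\xi,$$

where $\xi$ is space-time white noise. It is positive, satisfies the Chapman–Kolmogorov equation, and is independent over disjoint time intervals. The ratio $\bar{\mathcal Z}=\mathcal Z(0,x;1,y)/g_1(y-x)$ has mean one and finite variance, and its law does not depend on $x$ or $y$ (Alberts et al., 2014b).

For a probability measure $f$ on $[-1,0]$, define

$$\mathcal Z^x_s=\int\mathcal Z(0,x;s,y)\,dy,\qquad \mathcal Z^f_s=\int\mathcal Z^x_s\,f(dx),\qquad F_f(s)=\mathbb E\,\mathcal Z^f_s\log\mathcal Z^f_s .$$

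Write $F(s)$ when $f$ is a point mass. The $l$-th Wiener chaos kernel of $\mathcal Z^f_s$, on $0<s_1<\dots<s_l<s$, is

$$\chi^{l/2}(f*g_{s_1})(x_1)\prod_{a=2}^lg_{s_a-s_{a-1}}(x_a-x_{a-1}). \tag{5}$$

**Lemma 5.** *As $s\to\infty$, $F(s)/s\to\chi^2/12$. For all $f$ and $s>1$, $F_f(s)\ge F(s)-C$.*

*Proof.* For $\chi=1$, Corollary 1.4 and Proposition 1.8 of Ghosal and Lin (2023), in the arXiv numbering and with flat initial data, give

$$s^{-1}\log\mathbb E(\mathcal Z^0_s)^z\to(z^3-z)/24\quad\text{for every }z>0.$$

For general $\chi$, Brownian scaling multiplies the limit by $\chi^2$. These functions of $z$ are convex, so their derivatives at $z=1$ converge as well. Those derivatives are $F(s)/s$.

For the second claim, let $Y_y=\int\mathcal Z(1,y;s,y')\,dy'$ and $Y=\int g_1(y)Y_y\,dy$. Both have mean one, so $\mathbb E\,\mathcal Z^f_s\log(\mathcal Z^f_s/Y)\ge0$. Hence

$$F(s)-F_f(s)\le\int\mathbb E\,\mathcal Z^x_s\log(\mathcal Z^x_s/Y)\,f(dx).$$

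We have $\mathcal Z^x_s=\int\mathcal Z(0,x;1,y)Y_y\,dy$. The log-sum inequality and independence bound the integrand by

$$\int\mathbb E\left[\mathcal Z(0,x;1,y)\log\frac{\mathcal Z(0,x;1,y)}{g_1(y)}\right]dy=\mathbb E\,\bar{\mathcal Z}\log\bar{\mathcal Z}+\frac{x^2}2\le C.\qquad∎$$

### D.2 Convergence over a bounded rescaled time

Let $f_\sigma$ be a law on the integers in $[-M,0]$. Define $D_{f_\sigma}(T)$ like $D(T)$, but with boundary set $x+\tau$ for an independent $x\sim f_\sigma$.

**Lemma 6.** *If $x/M$ converges in law to $f$ and $T/(M\mu)\to s>0$, then $D_{f_\sigma}(T)\to F_f(s)$.*

*Proof.* Under $P$, the variables $\omega_t=\mathbf 1[o_t=\mathtt d]/\delta-1$ are i.i.d., bounded and centered, with variance $\chi$. The likelihood ratio is the average of $\prod(1+\omega_t)$, with the product over boundaries in $[1,T]$. Writing $\bar u(t)=\sum_xf_\sigma(x)u(t-x)$, it equals

$$Z=1+\sum_{l\ge1}\ \sum_{1\le t_1<\dots<t_l\le T}\bar u(t_1)\prod_{a=2}^lu(t_a-t_{a-1})\prod_{a=1}^l\omega_{t_a}.$$

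We use Theorem 2.3 of Caravenna et al. (2017) in the following form. Attach i.i.d. centered unit-variance variables to cells of common area $a\to0$. Suppose that the order-$l$ coefficients of a multilinear polynomial, multiplied by $a^{-l/2}$, converge in $L^2$ for each $l$. Suppose also that their squared norms have a uniform geometric bound in $l$. Then the polynomial converges in law to the Wiener chaos with the limiting kernels.

Assign to position $t$ the square with side $1/M$ and lower corner

$$\left(\frac{n(t)}M,\ \frac{t-n(t)\mu}M\right).$$

These disjoint cells fill a strip whose width, about $\mu/M$, tends to infinity.

*One factor.* As a step function on these cells, $Mu$ converges to $g$ in $L^2$ over bounded time intervals. To see this, split $u$ as in Lemma 2. The remainder has squared norm $O(T/\mu^2)=O(M/\mu)\to0$.

By (2), the main term $M\Pr(S_{n(t)}=t)$ is dominated at the point $(s',y)$ by the square-integrable function $C(s')^{-1/2}e^{-c|y|/\sqrt{s'}}$. Lemma 1 bounds the standardized third moments of the lengths, so the central limit theorem applies. By unimodality, each mass away from the mode lies between the average masses on adjacent intervals. This upgrades weak convergence to pointwise convergence for $y\ne0$. Dominated convergence now gives the claim.

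*All kernels.* After changing variables to the gaps, the norm of an order-$l$ kernel is at most the product of the norms of its factors. Averaging translates does not increase a norm. We may therefore replace $Mu$ and $g$ by a common continuous, compactly supported approximation, at an arbitrarily small cost in $L^2$.

On bounded spatial regions, the corner of $t'-t$ is eventually the difference of the corners of $t'$ and $t$. So the approximating kernels converge, by uniform continuity and the weak convergence of $x/M$. Thus the rescaled kernels of $Z$, in the variables $\omega_t/\sqrt\chi$, converge in $L^2$ to (5).

*Tail.* By Lemma 2, we can choose $\gamma=C/(M\mu)$ with $\chi U(\gamma)\le1/2$. The order-$l$ term then has variance at most $e^{\gamma(T+M)}2^{-l}$, and $\gamma(T+M)$ stays bounded.

Hence $Z$ converges in law to $\mathcal Z^f_s$ and is bounded in $L^2$. So $Z\log Z$ is uniformly integrable, and its mean $D_{f_\sigma}(T)$ converges to $F_f(s)$. ∎

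### D.3 Passing to infinitely many examples

Fix $s\ge3$, and put $T=\lfloor sM\mu\rfloor$ and $T_1=\lfloor M\mu\rfloor$. For $j\ge0$, let $O_j$ be the tokens in $(jT,(j+1)T]$. Let $R_j=S_{i_j}$ be the first boundary after $jT$.

**Upper bound.** Given $R_j$, the block $O_j$ is independent of the earlier tokens. It is an initial segment of a stream made of ordinary tokens, one forced delimiter, and a fresh copy of $Q$. Its divergence from $P$ is therefore at most $\log(1/\delta)+D(T)$. Convexity and the chain rule give

$$D(JT)\le J\big(\log(1/\delta)+D(T)\big).$$

Since $D$ is nondecreasing, Lemma 6 gives

$$\limsup MG\le\frac{F(s)+\log(1/\delta)}s. \tag{6}$$

**Lower bound.** We reveal the approximate location of one boundary per block. Let $Y_j=R_j-i_j\mu$ and $V_j=(i_j,\lfloor Y_j/M\rfloor)$.

Lorden's (1970) overshoot inequality gives $\mathbb E(R_j-jT)\le\mathbb E(K_1+1)^2/\mu\le C\mu$. Wald's identities then give

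$$\mathbb E(Y_{j+1}-Y_j)^2=M\,\mathbb E(i_{j+1}-i_j)\le CsM^2 .$$

Since $\mu(i_{j+1}-i_j)=(R_{j+1}-R_j)-(Y_{j+1}-Y_j)$ and eventually $M\le\mu$, we also have

$$\mathbb E|i_{j+1}-i_j-T/\mu|\le C\sqrt s.$$

An integer variable $X$ has entropy at most $C+\log(1+\mathbb E|X-x|)$ for any real $x$, by comparison with a two-sided geometric law. Applying this to $V_0$ and to the increments gives $H(V_0,\dots,V_{J-1})\le CJ\log s$. By the chain rule,

$$D(JT)=\sum_{j<J}\mathbb E\,KL\big(\operatorname{law}(O_j\mid O_{<j},V_j)\,\big\|\,P_T\big)-\sum_{j<J}I(V_j;O_j\mid O_{<j}).$$

The second sum is at most $I(V_0,\dots,V_{J-1};O_{<J})\le CJ\log s$.

The value of $V_j$ confines $R_j$ to a half-open interval of length $M$. Let $t_0$ be the largest integer in that interval. By Markov's inequality, $t_0\le jT+T_1$ except with probability at most $(C\mu+M)/T_1=o(1)$, uniformly in $j$.

On this event, the $T-T_1$ tokens after $t_0$ belong to $O_j$. Given $O_{<j}$ and $V_j$, they have the law considered in Lemma 6, with $f_\sigma$ the conditional law of $R_j-t_0$. By data processing, each term of the first sum is at least

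$$(1-o(1))\inf_{f_\sigma}D_{f_\sigma}(T-T_1).$$

The set of probability measures on $[-1,0]$ is weakly compact. By Lemmas 5 and 6, this infimum therefore has lower limit at least $F(s-1)-C$. We conclude that

$$\liminf MG\ge\frac{F(s-1)-C\log s}s. \tag{7}$$

Let $s\to\infty$ in (6) and (7). By Lemma 5, both bounds tend to $\chi^2/12$. ∎
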